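# The noise threshold and error exponent of ℓ_p–ℓ_q image restoration under band-limited blur and random-valued impulse noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Global minimizers of the nonconvex ℓ_p–ℓ_q functional are analyzed for large periodic images with $n$ pixels. The blur transmits a fraction $\beta$ of the frequencies, and each pixel is replaced, independently with probability $\rho$, by a uniformly distributed gray value. If $\rho<1-\beta$ and $p$ is small, the mean $p$th-power error of the reblurred minimizer is at most $\exp(-c/p^2)$, plus terms that vanish with the regularization and smoothing parameters. If $\rho>1-\beta$, no method has vanishing worst-case error. For the unsmoothed fidelity term with $0<p\le1$, no data-independent regularizer improves the worst-case exponent $1/p^2$. When $\rho<1-\beta$ and $p$ is a small constant multiple of $1/\sqrt{\log n}$, the fidelity term recovers the blurred image exactly with high probability, and this image can be computed in polynomial time in real arithmetic. An error bound for wide Gaussian blur also is given. The constants are not explicit.

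## 1 Introduction

The subject of this paper is the quality of the restorations determined by the problem

$$
\min_{x\in\mathbb R^n}\mathcal J_\varepsilon(x),\qquad
\mathcal J_\varepsilon(x):=\frac1p\sum_j\big((Ax-b)_j^2+\varepsilon^2\big)^{p/2}+\frac\mu q\sum_j\big((Lx)_j^2+\varepsilon^2\big)^{q/2}, \tag{1}
$$

where $0<p\le1$, $0<q\le2$, $\mu\ge0$, and $0\le\varepsilon\le1$. The vector $x$ represents an $N\times N$ periodic image with $n=N^2$ pixels, $A$ is a blurring matrix, and $b$ is the observed image. The matrix $L\in\mathbb R^{2n\times n}$ stacks the periodic horizontal and vertical differences $L_1$ and $L_2$.

Huang, Lanza, Morigi, Reichel, and Sgallari [11] developed majorization–minimization generalized Krylov subspace (MM-GKS) methods for problems of this form. Their experiments with blur and impulse noise show a marked gain when $p$ is lowered below one. In their Table 2, the signal-to-noise ratio rises from 25.61 dB for $p=1$ to 32.28 dB for $p=0.1$. Their analysis concerns convergence to stationary points. It leaves open why a small $p$ helps, how small $p$ should be, and how much noise the model can remove.

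We answer these questions in the following setting.

**(A1)** $A$ is periodic convolution with a point spread function $a\ge0$ on $\mathbb Z^2$ with $\sum_ja_j=1$. The support $\Omega$ of the transfer function $\hat a$ is a compact subset of $(-\pi,\pi)^2$, and $\hat a\neq0$ almost everywhere on $\Omega$. We set $\beta:=\operatorname{area}(\Omega)/(4\pi^2)$.

**(A2)** The true image $\bar x\in[0,1]^n$ is arbitrary but fixed. Each pixel of $A\bar x$ is replaced, independently with probability $\rho\in(0,1)$, by an independent uniform value from $[0,1]$. The result is $b=A\bar x+e$. The set $\mathcal C$ of clean pixels is unknown.

Diffraction-limited optics sampled above the Nyquist rate satisfy (A1). Since no sparsity is assumed, only the frequencies of $\bar x$ that the blur transmits can be recovered. We therefore measure the error of a restoration $x^*$ through $A(x^*-\bar x)$. Our contributions are as follows.

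**(a)** If $\rho<1-\beta$ and $C/N\le p\le p_0$, then global minimizers of (1) satisfy
$$
\frac1n\,\mathbb E\|A(x^*-\bar x)\|_p^p\le C\Big(\mathrm e^{-c/p^2}+\varepsilon^p+\frac{p\mu}q\Big). \tag{2}
$$
If also $p\le c/\sqrt{\log n}$, then with high probability the minimizers of $\|Ax-b\|_p^p$ are exactly the solutions of $Ax=A\bar x$ (Corollary 6).

**(b)** These results are sharp. For $\rho>1-\beta$, even a method that knows $\mathcal C$ has worst-case error bounded away from zero (Theorem 10). For the unsmoothed fidelity term, $0<p\le1$, and $N\ge C/p$ a power of two, the worst-case error is at least $\mathrm e^{-C/p^2}$ for every data-independent regularizer. In this setting, exact recovery by the fidelity term fails for some images when $p\ge C/\sqrt{\log n}$ (Theorem 9).

**(c)** For $\rho<1-\beta$ and $p=c/\sqrt{\log n}$, an iteration with polynomial cost per step, in real arithmetic, converges geometrically to $A\bar x$ with high probability (Theorem 8).

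**(d)** For untruncated periodic Gaussian blur of large width $\sigma$, the model with $p=1/\sigma$, $\varepsilon=0$, and suitable $\mu$ recovers a low-pass version of $\bar x$ itself. The cutoff frequency does not depend on $\sigma$ (Theorem 7).

Thus, as $p\to0$, the model tolerates the same noise density as a method that is told which pixels are corrupted. The ℓ_1 fidelity term, by contrast, has a positive worst-case error at every density. The reason is that a band-limited perturbation cannot concentrate its $p$th power on fewer than about $1/p^2$ pixels. The blur acts as an error-correcting code, and $1/p^2$ is the effective block length.

Section 2 collects properties of band-limited images. Section 3 proves the central inequality on one window, and Section 4 derives the error bounds. The algorithm is described in Section 5, lower bounds are shown in Section 6, and Section 7 discusses the scope of the results.

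### 1.1 Related work

Convergence results for majorization–minimization subspace methods can be found in [6, 11, 18]. They compare the iterates with a minimizer or a stationary point, not with the true image. The ℓ_1 fidelity term for impulse noise was analyzed by Nikolova [17] and by Hohage and Werner [10].

The closest classical result is Logan's phenomenon [15]: ℓ_1 fitting recovers a band-limited function exactly when the corrupted set is thin. Donoho and Logan [7] gave a sufficient condition in terms of the local density of that set. Independent noise violates such conditions in large images, because it produces arbitrarily large clusters. Bass and Gröchenig [1] observed a similar obstruction for random sampling. For one-dimensional signals with an interval spectrum, algebraic decoding corrects a fraction $(1-\beta)/2$ of errors [22]. Kane, Karmalkar, and Price [12] and Chen and De [5] allow arbitrary values at a random fraction $\rho<1/2$ of the samples, but they use more than a constant number of samples per unknown.

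For random matrices, error correction by ℓ_1 and ℓ_p minimization is studied in [3, 4, 21], and Wu and Verdú [23] identify dimension counts as the limits of analog coding. These results do not apply to a prescribed blur. To our knowledge, neither the attainment of the threshold $1-\beta$ by (1) nor the exponent $1/p^2$ has been shown before.

Several tools are borrowed. Lemmas 1 and 2 are auxiliary sampling results in the tradition of Landau [14]; see also [8]. We prove them for completeness and claim no novelty for them. Locating a zero–one transition by a dimension count is an idea used for erasure codes in [13], and our trigonometric multipliers imitate error-locator polynomials. Lemma 3 is a discrete counterpart of the small-$p$ point evaluation bounds in [2].

## 2 Band-limited images

We identify images with periodic functions on $\mathbb Z^2$, and write $|j|$ for the maximum norm of $j\in\mathbb Z^2$. For a compact set $\Gamma=-\Gamma$ of frequencies, let $\operatorname{vol}(\Gamma)$ be its area divided by $4\pi^2$, and let $\Gamma_\eta:=\Gamma+[-\eta,\eta]^2$. We use two spaces:

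- $\mathcal B(\Gamma)$ consists of the functions in $\ell^2(\mathbb Z^2)$ whose Fourier transform is supported in $\Gamma$.
- $\mathcal B_M(\Gamma)$ is the span of the $M$-periodic exponentials $\chi_\xi(j)=\mathrm e^{\mathrm i\xi\cdot j}$ with $\xi\in\Gamma\cap(2\pi/M)\mathbb Z^2$.

Distances to subspaces are Euclidean. We often use the triangle inequality $\|u+v\|_p^p\le\|u\|_p^p+\|v\|_p^p$. Unless stated otherwise, the positive constants $c,C,p_0$ depend only on the blur and on $\rho$, and may change between statements. Minimizers are chosen measurably.

### 2.1 Random sampling

**Lemma 1** *Let $S$ contain each point of $\mathbb Z^2$ independently with probability $\alpha>\operatorname{vol}(\Gamma)$. Almost surely, no nonzero $f\in\mathcal B(\Gamma)$ vanishes on $S$.*

*Proof* Let $E_\eta$ be the event that some $f\in\mathcal B(\Gamma_\eta)$ vanishes on $S\setminus\{0\}$ and has $f(0)\ne0$. It is measurable, because the projector onto an intersection of two closed subspaces is a strong limit of alternating projections. If the lemma fails, then by translation invariance $E:=\bigcap_{\eta>0}E_\eta$ has positive probability.

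The event $E$ is unaffected by finitely many changes of $S$. Removing points is harmless. To add a finite set $F\not\ni0$, choose $\xi$ with $|F|\,\|\xi\|_\infty\le\eta/2$ and $\sin(\xi\cdot z)\ne0$ for all $z\in F$. Multiplication by $\prod_{z\in F}\sin(\xi\cdot(j-z))$ turns a witness of $E_{\eta/2}$ for $S$ into a witness of $E_\eta$ for $S\cup F$. Kolmogorov's zero–one law therefore gives $\mathbb P(E)=1$.

Fix $\eta>0$. Let $P$ be the orthogonal projector onto $\mathcal B(\Gamma_\eta)$, and let $D_S$ be multiplication by the indicator of $S$. Almost surely, for each $j\in S$ there is a function in $\mathcal B(\Gamma_\eta)$ that is nonzero at $j$ and zero on the rest of $S$. Hence $PD_S$ is injective on $\ell^2(S)$.

The partial isometry $W$ in the polar decomposition of $PD_S$ thus satisfies $W^*W=D_S$ and $WW^*\le P$. Its distribution is translation invariant, so
$$
\alpha=\mathbb E\sum_j|W_{j,0}|^2=\mathbb E\sum_j|W_{0,-j}|^2\le P_{0,0}=\operatorname{vol}(\Gamma_\eta).
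$$
Letting $\eta\to0$ gives a contradiction. □

The next lemma says that giving up a set $F$ of clean pixels frees only about $\theta|F|$ degrees of freedom, with $\theta<1$.

**Lemma 2** *Let $0<\theta<1$, $\operatorname{vol}(\Gamma)<\theta(1-\rho)$, and $\tau>0$. There is a $K\ge1$ with the following property for all large $M$. Put $m=M^2$, and let $\mathcal C$ contain each point of $(\mathbb Z/M\mathbb Z)^2$ independently with probability $1-\rho$. With probability at least $1-\mathrm e^{-\tau^2m/2}$, every $F\subset\mathcal C$ admits a subspace $U_F\subset\mathbb C^m$, spanned by real vectors and determined by $\mathcal C$ and $F$, such that*
$$
\dim U_F\le\theta|F|+\tau m,\qquad
\operatorname{dist}(g,U_F)\le K\,\|g|_{\mathcal C\setminus F}\|_2\quad\text{for all }g\in\mathcal B_M(\Gamma). \tag{3}
$$

*Proof* Let $\Phi$ and $\Phi_M$ be the Fourier multipliers on $\ell^2(\mathbb Z^2)$ and on the $M$-periodic functions whose symbol is the periodic distance from $\xi$ to $\Gamma$. In either setting, let $S$ contain each point independently with probability $\theta(1-\rho)$.

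By Lemma 1, the positive semidefinite operator $\Phi+D_S$ is almost surely injective. Its expected spectral measure at the pixel $0$ therefore has no atom at zero. The expected eigenvalue distribution of $\Phi_M+D_S$ converges weakly to this measure. Indeed, for a trigonometric polynomial symbol each moment of the two measures agrees for large $M$, and our symbol is a uniform limit of such polynomials.

Consequently, there is a $t\in(0,1]$ such that the number $\mathcal N(S)$ of eigenvalues of $\Phi_M+D_S$ in $[0,t]$ satisfies $\mathbb E\,\mathcal N(S)\le\tau m/2$ for all large $M$. Adding a point to $S$ decreases $\mathcal N(S)$ by zero or one.

Generate $S$ by retaining each point of $\mathcal C$ independently with probability $\theta$. Then $\mathbb E[\mathcal N(S)\mid\mathcal C]$ changes by at most one when the status of one pixel is changed. By the bounded differences inequality [16], it exceeds $\tau m$ with probability at most $\mathrm e^{-\tau^2m/2}$. Outside this event, for every $F\subset\mathcal C$,
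$$
\mathcal N(\mathcal C\setminus F)\le\mathbb E[\mathcal N(S\setminus F)\mid\mathcal C]\le\mathbb E[\mathcal N(S)+|S\cap F|\mid\mathcal C]\le\tau m+\theta|F|.
$$
Let $U_F$ be the spectral subspace of the real symmetric matrix $\Phi_M+D_{\mathcal C\setminus F}$ for $[0,t]$. Since $\Phi_Mg=0$ for $g\in\mathcal B_M(\Gamma)$, (3) holds with $K=t^{-1/2}$. □

### 2.2 Spreading of the $p$th power

For an integer $\Lambda\ge1$, put
$$
s:=2\lceil2/p\rceil,\qquad M:=2\Lambda s+1,\qquad m:=M^2,\qquad Q:=\{j:|j|\le\Lambda s\}. \tag{4}
$$
Then $4\le sp\le6$ and $m\le9\Lambda^2s^2$. We identify $M$-periodic functions with their restrictions to $Q$.

**Lemma 3** *Let $\kappa<\pi$. There is a $C_0\ge1$, depending only on $\kappa$, such that for each fixed $\Lambda$ and all sufficiently small $p$,*
$$
\|g\|_\infty^p\le C_0s^{-2}\|g\|_p^p\qquad\text{for all }g\in\mathcal B_M([-\kappa,\kappa]^2). \tag{5}
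$$

*Proof* Put $\kappa'=(\kappa+\pi)/2$. Choose $0<c_0<\min\{1,\kappa'-\kappa\}$ so small that
$$
\omega:=\big(c_0/(4\mathrm e)\big)^{c_0}>\max\{\mathrm e^{-1},\sin^2(\kappa'/2)\}.
$$
First let $g$ be an $M$-periodic function of one variable, with frequencies in $[-\kappa,\kappa]$ and $|g(0)|=\|g\|_\infty=1$. We claim that
$$
S:=\{z:0<|z|\le s,\ |g(z)|\ge\mathrm e^{-s}\}
$$
has more than $c_0s$ elements.

Suppose that $k:=|S|\le c_0s$, and let $\lambda(j)=\prod_{z\in S}\sin((j-z)/s)$. Since $\prod_{z\in S}|z|\ge k!/2^k$,
$$
|\lambda(0)|\ge\frac{k!}{(4s)^k}\ge\Big(\frac k{4\mathrm es}\Big)^k\ge\omega^s.
$$
The product $\lambda g$ is a combination of exponentials with frequencies in $[-\kappa',\kappa']$. By Parseval's identity for $g$, the moduli of its coefficients sum to at most $\sqrt M$.

The weights $w_j=(-1)^j4^{-s}\binom{2s}{s+j}$, $|j|\le s$, satisfy $\sum|w_j|=1$, $w_0\ge1/(2s+1)$, and $\sum w_j\mathrm e^{\mathrm ij\xi}=\sin^{2s}(\xi/2)$. Therefore
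$$
\frac{\omega^s}{2s+1}-\mathrm e^{-s}\le\Big|\sum_jw_j\lambda(j)g(j)\Big|\le\sqrt M\,\sin^{2s}(\kappa'/2).
$$
This is false for large $s$, and the claim follows.

In two variables, apply the claim to the row through a maximum of $|g|$, and then to each column through a point so obtained. This gives $c_0^2s^2$ pixels at which $|g|\ge\mathrm e^{-2s}\|g\|_\infty$. Hence (5) holds with $C_0=\mathrm e^{12}/c_0^2$. □

### 2.3 The window function

For $0<\eta\le1$, define
$$
\psi(j):=\big(\operatorname{sinc}(\eta j_1/s)\operatorname{sinc}(\eta j_2/s)\big)^s,\qquad\operatorname{sinc}t:=\frac{\sin t}t. \tag{6}
$$
Its Fourier transform is supported in $[-\eta,\eta]^2$ for every $p$. Moreover, $\psi(0)=1$ and
$$
0\le\psi\le1,\qquad\psi(j)^p\le\Big(\frac s{\eta|j|}\Big)^4. \tag{7}
$$
For $|j|\le s$ we have $\psi(j)^p\ge(\sin1)^{12}\ge1/8$. Since there are $8r$ points with $|j|=r\ge1$,
$$
\Psi:=\sum_{j\in Q}\psi(j)^p\ge\frac{s^2}2,\qquad T:=\sum_{j\notin Q}\psi(j)^p\le\frac{4s^2}{\eta^4\Lambda^2}. \tag{8}
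$$

## 3 The local step

Let $\Omega=-\Omega$ be a compact subset of $(-\pi,\pi)^2$ with $\operatorname{vol}(\Omega)<1-\rho$. In this section and in Theorem 5, the noise $e$ may be generated as in (A2) from any fixed image in $[0,1]^n$ in place of $A\bar x$. Thus $e=0$ on $\mathcal C$. Given $\mathcal C$, the other entries of $e$ are independent and uniform on unit intervals contained in $[-1,1]$.

Fix $\eta\in(0,1]$, $\theta\in(0,1)$, and $\kappa<\pi$ such that
$$
\Omega_{3\eta}\subset[-\kappa,\kappa]^2,\qquad\operatorname{vol}(\Omega_{3\eta})<\theta(1-\rho).
$$
With $C_0$ from Lemma 3, define $\nu$ and $c_1$, and then choose the integer $\Lambda$, so that
$$
\nu:=\lceil2\pi/\eta\rceil^2,\qquad c_1:=\frac{1-\theta}{4\nu},\qquad\eta^4\Lambda^2\ge\frac{32C_0}{c_1}. \tag{9}
$$
By (8),
$$
T\le\frac{c_1s^2}{8C_0}\le\frac{c_1}4\Psi. \tag{10}
$$
We assume that $M\le N$, which holds when $p\ge C/N$.

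**Definition 1** A pixel $z$ is *good* if the function $v(j):=\psi(j)e(z+j)$, $j\in Q$, satisfies
$$
\|g-v\|_p^p\ge\|v\|_p^p+c_1\|g\|_p^p\qquad\text{for all real }g\in\mathcal B_M(\Omega_{2\eta}). \tag{11}
$$
Otherwise it is *bad*.

**Proposition 4** *For $p\le p_0$, each pixel is bad with probability at most $\mathrm e^{-c/p^2}$.*

*Proof* Take $z=0$, and let $\mathcal C$ denote the set of clean pixels in $Q$. Put $\tau:=c_1/(45C_0\Lambda^2)$. Condition on a set $\mathcal C$ for which Lemma 2 holds with $\Gamma=\Omega_{3\eta}$. Set $\gamma:=40^{-1/\tau}$ and $K':=(K+1)/\gamma$. None of these constants depends on $p$.

For a real $g\in\mathcal B_M(\Omega_{2\eta})$ and $\delta>0$, write
$$
H:=\|g\|_\infty^p,\qquad F_\delta:=\{j\in\mathcal C:|g_j|>\delta\},\qquad X:=\sum_{j\in\mathcal C}|g_j|^p=\int_0^H|F_\delta|\,dt.
$$
Here and in the integrals below, $\delta=t^{1/p}$. By (3),
$$
\operatorname{dist}(\chi_\xi g,U_{F_\delta})\le K\delta\sqrt m \tag{12}
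$$
for every grid frequency $\xi\in[-\eta,\eta]^2$.

*Step 1. The clean pixels carry a fixed share of $\|g\|_p^p$.* The grid frequencies are covered by $\nu$ translates of those in $[-\eta,\eta]^2$. Let $U^+$ be the sum of the corresponding $\nu$ modulations of $U_{F_\delta}$, and let $P^+$ be the orthogonal projector onto $U^+$. The vectors $\chi_\xi/\sqrt m$ form an orthonormal basis, so (12) bounds the Frobenius norm:
$$
\|(I-P^+)\operatorname{diag}(g)\|_{\mathrm F}^2=\frac1m\sum_\xi\operatorname{dist}(\chi_\xi g,U^+)^2\le K^2\delta^2m.
$$
By the Eckart–Young theorem, the sum of all but the $\dim U^+$ largest of the numbers $g_j^2$ is at most $K^2\delta^2m$. Hence
$$
|\{j:|g_j|>K\delta/\sqrt\tau\}|\le\dim U^++\tau m\le\nu|F_\delta|+2\nu\tau m.
$$
Integration over $0<t<H$ gives $(\sqrt\tau/K)^p\|g\|_p^p\le\nu X+2\nu\tau mH$. For small $p$ the first factor is at least $1/2$, and then
$$
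X\ge\frac1{2\nu}\|g\|_p^p-2\tau mH. \tag{13}
$$

*Step 2. At each accuracy, few corrupted pixels can be fitted.* Consider $F\subset\mathcal C$ and $S\subset Q\setminus\mathcal C$ with $\psi>0$ on $S$ and $|S|\ge\theta|F|+2\tau m$. The space
$$
V_{F,S}:=\{(u_j/\psi_j)_{j\in S}:u\in U_F\text{ real}\}
$$
has codimension at least $\tau m$ in $\mathbb R^S$. The vector $e|_S$ has density at most one and norm at most $\sqrt m$.

In dimension $k$, a ball of radius $\sqrt m$ has volume at most
$$
\int_{\mathbb R^k}\mathrm e^{(m-\|u\|_2^2)/2}du=(2\pi)^{k/2}\mathrm e^{m/2}.
$$
Splitting $e|_S$ along $V_{F,S}$ and its orthogonal complement gives
$$
\mathbb P\big(\operatorname{dist}(e|_S,V_{F,S})\le\gamma\sqrt m\big)\le(2\pi)^{m/2}\mathrm e^m\gamma^{\tau m}\le(7/40)^m.
$$
There are at most $2^m$ pairs $(F,S)$. With probability at least $1-\mathrm e^{-m}$, all these distances therefore exceed $\gamma\sqrt m$. We assume this event, which depends on neither $g$ nor $\delta$.

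Define
$$
S_\delta:=\{j\in Q\setminus\mathcal C:|g_j-v_j|\le\delta,\ \psi_j\ge K'\delta\}.
$$
By (12) with $\xi=0$, some real $u\in U_{F_\delta}$ satisfies $\|(v-u)|_{S_\delta}\|_2\le(K+1)\delta\sqrt m$. Dividing the $j$th entry by $\psi_j$ shows that $\operatorname{dist}(e|_{S_\delta},V_{F_\delta,S_\delta})\le\gamma\sqrt m$. Consequently,
$$
|S_\delta|\le\theta|F_\delta|+2\tau m\qquad\text{for all }\delta>0. \tag{14}
$$

*Step 3. Integration over all accuracies.* For $j\in Q\setminus\mathcal C$, let $G_j:=|v_j|^p-|g_j-v_j|^p$. If $|v_j|>2\|g\|_\infty$, then $r:=|g_j/v_j|\le1/2$ and
$$
G_j\le|v_j|^p\big(1-(1-r)^p\big)\le2pr|v_j|^p\le2pH.
$$
Otherwise, $|v_j|^p\le2H$ and $(|v_j|/K')^p\le H$. Since $\psi_j\ge|v_j|$, we have $j\in S_\delta$ for all $t>0$ with $|g_j-v_j|^p\le t\le(|v_j|/K')^p$. Thus
$$
G_j\le\int_0^H\mathbf 1_{\{j\in S_\delta\}}\,dt+|v_j|^p\big(1-(K')^{-p}\big)\le\int_0^H\mathbf 1_{\{j\in S_\delta\}}\,dt+2pH\log K'.
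$$
Let $p$ be so small that $2p(1+\log K')\le\tau$. Then (14) yields $\sum_jG_j\le\theta X+3\tau mH$. Together with (13), this gives
$$
\|g-v\|_p^p-\|v\|_p^p=X-\sum_jG_j\ge2c_1\|g\|_p^p-5\tau mH.
$$
By Lemma 3, $5\tau mH\le45\tau C_0\Lambda^2\|g\|_p^p=c_1\|g\|_p^p$, and (11) follows. The excluded events have total probability at most $\mathrm e^{-\tau^2m/2}+\mathrm e^{-m}\le\mathrm e^{-c/p^2}$. □

## 4 The global step

### 4.1 Band-limited blur

The translates of $\psi^p$ sum to a constant. This allows us to add the local inequalities.

**Theorem 5** *Let $\Omega$ and $e$ be as in Section 3, with $\rho<1-\operatorname{vol}(\Omega)$, and let $C/N\le p\le p_0$. The number $Z$ of bad pixels satisfies $\mathbb EZ\le n\,\mathrm e^{-c/p^2}$, and*
$$
\|f-e\|_p^p\ge\|e\|_p^p+\frac{c_1}2\|f\|_p^p-2Z\qquad\text{for all real }f\in\mathcal B_N(\Omega_\eta). \tag{15}
$$

*Proof* The bound for $\mathbb EZ$ follows from Proposition 4. For each pixel $z$, define
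$$
g^z(j):=\sum_{k\in\mathbb Z^2}\psi(j+Mk)f(z+j+Mk),\qquad T_z:=\sum_{j\notin Q}\psi(j)^p|f(z+j)|^p. \tag{16}
$$
The summable function $\psi f(z+\cdot)$ has its Fourier transform supported in $\Omega_{2\eta}$. Periodization samples this transform, so $g^z\in\mathcal B_M(\Omega_{2\eta})$. Moreover,
$$
\sum_{j\in Q}|g^z(j)-\psi(j)f(z+j)|^p\le T_z,\qquad\sum_zT_z=T\|f\|_p^p. \tag{17}
$$
Let $\Delta_j:=|f_j-e_j|^p-|e_j|^p-c_1|f_j|^p$. If $z$ is good, then (11), (17), and the triangle inequality give
$$
\sum_{j\in Q}\psi(j)^p\Delta_{z+j}\ge-2T_z.
$$
If $z$ is bad, the same sum is at least $-2\Psi$, because $\Delta_j\ge-2|e_j|^p\ge-2$. Summation over $z$ yields
$$
\Psi\sum_j\Delta_j\ge-2T\|f\|_p^p-2\Psi Z.
$$
Now (15) follows from (10). □

**Corollary 6** *Assume (A1), (A2), $\rho<1-\beta$, and $C/N\le p\le p_0$.*

a. *Every $x\in\mathbb R^n$ satisfies*
$$
\frac{c_1}2\|A(x-\bar x)\|_p^p\le p\big(\mathcal J_\varepsilon(x)-\mathcal J_\varepsilon(\bar x)\big)+2Z+n\varepsilon^p+\frac{4np\mu}q. \tag{18}
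$$
*In particular, global minimizers of (1) satisfy (2).*

b. *If also $p\le c/\sqrt{\log n}$, then $Z=0$ with probability at least $1-1/n$. On this event, $x$ minimizes $\|Ax-b\|_p^p$ if and only if $Ax=A\bar x$.*

*Proof* Put $f=A(x-\bar x)$, so that $Ax-b=f-e$. Then
$$
p\mathcal J_\varepsilon(x)\ge\|f-e\|_p^p,\qquad p\mathcal J_\varepsilon(\bar x)\le\|e\|_p^p+n\varepsilon^p+4np\mu/q.
$$
Together with (15), this shows a. For a small enough constant in b, $\mathbb P(Z>0)\le\mathbb EZ\le1/n$. The last assertion is (15) with $Z=0$. □

Inequality (18) applies to every MM-GKS iterate. It bounds the error of the iterate by the excess of its functional value over that of the true image. If $b$ contains a further perturbation $w$, the triangle inequality adds $2\|w\|_p^p$ to the right-hand side.

### 4.2 Gaussian blur

Let $A$ now be periodic convolution with $a_j\propto\exp(-\|j\|_2^2/(2\sigma^2))$, normalized to have sum one. This blur is not band-limited, and the regularization term is used to control the high frequencies.

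**Theorem 7** *Assume (A2). Let $0<q\le2$ and $0<r<\pi$ with $r^2/(4\pi)<1-\rho$. There are $c_*,c,C>0$, depending only on $r,\rho,q$, with the following property. Let $\sigma\ge C$, $N\ge C\sigma$, $p=1/\sigma$, $\varepsilon=0$, and $\mu=\mathrm e^{-c_*\sigma}$. There is a convolution operator $F_\sigma$, whose transfer function takes values in $[0,1]$ and equals one for $\|\xi\|_2\le r$, such that global minimizers of (1) satisfy*
$$
\frac1n\,\mathbb E\|F_\sigma(x^*-\bar x)\|_p^p\le\mathrm e^{-c\sigma}.
$$

*Proof* Choose $r<r_1<r_2<r_3<\pi$ with $r_3^2/(4\pi)<1-\rho$, and let $r_1^2/2<c_*<r_2^2/2$. We use two radial cutoffs with values in $[0,1]$. The cutoff $\varphi$ equals one for $\|\xi\|_2\le r$ and zero for $\|\xi\|_2\ge r_1$. The cutoff $\tilde\varphi$ has the same properties with the radii $r_2$ and $r_3$.

We construct them by convolving the indicator of a disc $s$ times with a mollifier of radius $c/s$. Their partial derivatives of order $k\le s$ are then bounded by $(Cs)^k$.

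Let $\tilde A$ and $F_\sigma$ have the transfer functions $\tilde\varphi\hat a$ and $\varphi$. The operator $L_i$ has the transfer function $\mathrm e^{\mathrm i\xi_i}-1$. Define kernels by
$$
\hat h_0=\frac\varphi{\hat a},\qquad\hat h_i=(1-\tilde\varphi)\,\frac{\hat a\,(\mathrm e^{-\mathrm i\xi_i}-1)}{4-2\cos\xi_1-2\cos\xi_2},\quad i=1,2.
$$
Then
$$
F_\sigma x=h_0*\tilde Ax,\qquad Ax=\tilde Ax+h_1*L_1x+h_2*L_2x. \tag{19}
$$

By Poisson summation, $\hat a(\xi)$ is proportional to $\sum_k\exp(-\sigma^2\|\xi+2\pi k\|_2^2/2)$. For large $\sigma$, the factor of proportionality is close to one, and the term $k=0$ dominates on $\|\xi\|_2\le r_1$. A complex displacement of $\xi$ of size $\sigma^{-2}$ changes the $k$th exponent by $O(1+|k|)$. Hence, within this distance of the support of the relevant cutoff, the analytic factor in $\hat h_i$ is bounded by $B_i$, where
$$
B_0=C\mathrm e^{\sigma^2r_1^2/2},\qquad B_1=B_2=C\mathrm e^{-\sigma^2r_2^2/2}.
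$$
Cauchy's estimate and Leibniz's rule bound the $s$th derivative of $\hat h_i$ in either coordinate by $B_i(Cs+s\sigma^2)^s$. Integration by parts gives $|h_i(j)|\le B_i\min\{1,C\sigma^3/|j|\}^s$. Since $sp\ge4$,
$$
\|h_0\|_p^p\le C\sigma^6\mathrm e^{\sigma r_1^2/2},\qquad\|h_i\|_p^p\le C\sigma^6\mathrm e^{-\sigma r_2^2/2}\le\frac{p\mu}q,\quad i=1,2, \tag{20}
$$
for large $\sigma$.

Put $f=\tilde A(x^*-\bar x)$. We may assume $p\le q$, so that $\|L(x^*-\bar x)\|_p^p\le\|Lx^*\|_q^q+4n$. From $\|h*u\|_p^p\le\|h\|_p^p\|u\|_p^p$, (19), and (20), we obtain
$$
\|f-e\|_p^p-\frac{4np\mu}q\le p\mathcal J_0(x^*)\le p\mathcal J_0(\bar x)\le\|e\|_p^p+\frac{2np\mu}q.
$$
Theorem 5, with $\Omega$ the disc of radius $r_3$, gives $\mathbb E\|f\|_p^p\le Cn(\mathrm e^{-c\sigma^2}+\mu)$. Finally, $F_\sigma(x^*-\bar x)=h_0*f$. The result follows from (20) and $c_*>r_1^2/2$. □

## 5 The restoration algorithm

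We return to (A1). For $p$ of order $1/\sqrt{\log n}$, a window contains only $O(\log n)$ pixels. The nonconvex problem on a window can then be solved exactly, and the error caused by windowing can be removed by iteration.

Fix a real kernel $h$, independent of $p$, whose smooth transfer function equals one on $\Omega$ and is supported in $\Omega_\eta$.

---

**Algorithm 1** Windowed ℓ_p restoration

**inputs:** $b$, $p$, $\Omega$, and the parameters $\eta,\Lambda$ of Section 3

**output:** approximations $y^{(k)}$ of $A\bar x$

1. Set $y^{(0)}=0$.
2. For $k=0,1,\dots$, carry out Steps 3–5.
3. For each pixel $z$, form $d^z(j)=\psi(j)\,(b-y^{(k)})(z+j)$ for $j\in Q$.
4. For each $z$, compute a global minimizer $\tilde g^z$ of $\|g-d^z\|_p^p$ over the real $g\in\mathcal B_M(\Omega_{2\eta})$, and set $u(z)=\tilde g^z(0)$.
5. Set $y^{(k+1)}=h*(y^{(k)}+u)$.

---

We count exact arithmetic operations, comparisons, and evaluations of elementary functions at unit cost.

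**Theorem 8** *Under the assumptions of Corollary 6, an iteration of Algorithm 1 costs at most $n\,\mathrm e^{C/p^2}+O(n\log n)$ operations. If $Z=0$, then*
$$
\|y^{(k)}-A\bar x\|_\infty\le2^{-k}\qquad\text{for all }k. \tag{21}
$$
*In particular, for $p=c/\sqrt{\log n}$ and large $n$, an iteration has polynomial cost, and (21) holds with probability at least $1-1/n$.*

*Proof* In Step 4, fixing the signs of the entries of $g-d^z$ defines a polyhedron that contains no line. The objective is concave and bounded below there, so it attains its minimum at a vertex [19, Sect. 32]. A vertex is determined by the equations $g_j=d^z_j$ on some subset of $Q$. It therefore suffices to examine $2^m$ linear systems of order at most $m$. Step 5 uses the fast Fourier transform. This proves the cost bound.

Let $Z=0$. Put $f=A\bar x-y^{(k)}\in\mathcal B_N(\Omega_\eta)$ and $D=\|f\|_\infty$, so that $b-y^{(k)}=f+e$. With $v$ from Definition 1 and $g^z$ from (16), inequality (17) gives $\|d^z-g^z-v\|_p^p\le TD^p$. Comparing $\tilde g^z$ with $g^z$ in Step 4, we obtain
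$$
\|(\tilde g^z-g^z)-v\|_p^p\le\|v\|_p^p+2TD^p.
$$
By (11), (5), and (10),
$$
|\tilde g^z(0)-g^z(0)|^p\le\frac{2C_0T}{c_1s^2}D^p\le\frac{D^p}4.
$$
Furthermore, (7) and (9) give
$$
|g^z(0)-f(z)|^p\le D^p\sum_{r\ge1}\frac{8r}{(2\eta\Lambda r)^4}\le\frac{D^p}4.
$$
Thus $\|u-f\|_\infty\le2^{-1/p}D$. Since $A\bar x-y^{(k+1)}=h*(f-u)$, the new error is at most $\|h\|_12^{-1/p}D$. This is at most $D/2$ for small $p_0$. The initial error is at most one. □

## 6 Lower bounds

The lower bounds hold for the truncated error
$$
\mathcal E_p(y,y'):=\frac1n\sum_j\min\{1,|y_j-y'_j|^p\},
$$
so they are not caused by a few very large entries.

### 6.1 Sharpness of the exponent

**Theorem 9** *Assume (A1) and (A2). Let $0<p\le1$, and let $N\ge C/p$ be a power of two.*

a. *Let $R:\mathbb R^n\to\mathbb R$ be any function that does not depend on $b$, and let $x^*(b)$ be a global minimizer of $\|Ax-b\|_p^p+R(x)$. There is an $\bar x\in[0,1]^n$ with*
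$$
\mathbb E\,\mathcal E_p(Ax^*,A\bar x)\ge\mathrm e^{-C/p^2}.
$$

b. *If $p\ge C/\sqrt{\log n}$ and $\bar x\in[0,1/2]^n$, then the probability that $\bar x$ minimizes $\|Ax-b\|_p^p$ tends to zero as $n\to\infty$.*

*Proof* We choose $\eta$ and $\Lambda$ anew. Wiener's lemma states that an absolutely convergent Fourier series has a local reciprocal of the same kind near any point where it is nonzero [20]. Since $\hat a(0)=1$, there are $\eta\in(0,1]$ and a real $u\in\ell^1(\mathbb Z^2)$ with $\hat u\hat a=1$ on $[-2\eta,2\eta]^2$. Put $t_0=1/(2\|u\|_1)\le1/2$.

Fix a power of two $\ell\ge2\pi/\eta$. We may assume that $\ell$ divides $N$. Define
$$
w(j):=\operatorname{sinc}^2(\pi j_1/\ell)\operatorname{sinc}^2(\pi j_2/\ell)\,\psi(j).
$$
Then $w\ge0$, $w(0)=1$, and $w$ vanishes on $\ell\mathbb Z^2\setminus\{0\}$. Its Fourier transform is supported in $[-2\eta,2\eta]^2$, so $a*u*w=w$. The $\ell\mathbb Z^2$-translates of the product of the first two factors sum to one.

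Introduce
$$
\mathcal P:=\{z\in\ell\mathbb Z^2:|z|\le s\},\qquad\mathcal H:=\{j:|j|\le2\Lambda s\},
$$
and note that $|\mathcal P|\ge s^2/\ell^2$. If $f=\sum_{z\in\mathcal P}v_zw(\cdot-z)$ with $|v_z|\le1$, then $|f(j)|\le\max_{z\in\mathcal P}\psi(j-z)$. By (7), for a sufficiently large constant $\Lambda$,
$$
\sum_{j\notin\mathcal H}|f(j)|^p\le\sum_{|j|>2\Lambda s}\Big(\frac{2s}{\eta|j|}\Big)^4\le\frac{16s^2}{\eta^4\Lambda^2}\le\frac{t_0|\mathcal P|}8. \tag{22}
$$
Since $N\ge C/p$, the square $\mathcal H$ fits into the image. The $N$-periodization of $f$ also satisfies (22), and it equals $v_z$ at $z\in\mathcal P$.

*Part a.* Let $(t_z)_{z\in\ell\mathbb Z^2}$ be $N$-periodic, with independent uniform entries from $[-t_0,t_0]$ in one period. Set
$$
y=\tfrac12+\sum_zt_zw(\cdot-z),\qquad\bar x=u*y.
$$
Then $\bar x\in[0,1]^n$, $A\bar x=y$, and $y_z=\frac12+t_z$ on the lattice $\ell\mathbb Z^2$.

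Let $G$ be the event that all pixels of $\mathcal H$ are corrupted and that, for every $z\in\mathcal P$,
$$
b_z=\tfrac12+r_z\quad\text{with}\quad|r_z|\le t_0,\quad|r_z-t_z|\ge t_0/2.
$$
We have $\mathbb P(G)\ge(\rho t_0)^{|\mathcal H|}\ge\mathrm e^{-C/p^2}$. Interchanging $r_z$ and $t_z$ for all $z\in\mathcal P$ is a measure-preserving involution of $G$. Denote the resulting quantities by primes.

On $\mathcal P$ we have $y_z=b'_z$ and $y'_z=b_z$. The data $b$ and $b'$ agree on $\mathcal H\setminus\mathcal P$, and (22) gives $\sum_{j\notin\mathcal H}|b_j-b'_j|^p\le t_0|\mathcal P|/8$.

Let $Y=Ax^*(b)$ and $Y'=Ax^*(b')$. Compare each minimizer with the other and add the two inequalities. The regularization terms cancel, leaving
$$
\sum_jD_j\le0,\qquad D_j:=|Y_j-b_j|^p-|Y_j-b'_j|^p+|Y'_j-b'_j|^p-|Y'_j-b_j|^p.
$$
The triangle inequality shows that $D_j\ge-2|b_j-b'_j|^p$ for all $j$. Put $E_z=\min\{1,|Y_z-y_z|^p\}$. For $z\in\mathcal P$,
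$$
D_z\ge2|b_z-b'_z|^p-4(E_z+E'_z)\ge t_0-4(E_z+E'_z).
$$
The first inequality follows from the triangle inequality if $E_z,E'_z<1$, and from the preceding bound otherwise. Hence $\sum_{z\in\mathcal P}(E_z+E'_z)\ge t_0|\mathcal P|/8$ on $G$.

The involution preserves measure, so
$$
\mathbb E\sum_{z\in\mathcal P}E_z\ge\mathbb P(G)\,t_0|\mathcal P|/16.
$$
The same holds for each lattice translate of $\mathcal P$. Averaging over the translates yields $\mathbb E\,\mathcal E_p(Y,y)\ge\mathbb P(G)t_0/(16\ell^2)$. Some realization of $\bar x$ has at least this expected error.

*Part b.* With probability $(\rho/4)^{|\mathcal H|}$, we have $e_j\in[1/4,1/2]$ for all $j\in\mathcal H$. Let $f$ be the periodization of $\sum_{z\in\mathcal P}e_zw(\cdot-z)$. It belongs to the range of $A$ and satisfies $0\le f\le1/2$. Thus $|f_j-e_j|\le e_j$ on $\mathcal H$, and $f=e$ on $\mathcal P$. By (22),
$$
\|f-e\|_p^p-\|e\|_p^p\le-|\mathcal P|/4+t_0|\mathcal P|/8<0,
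$$
so $\bar x$ is not a minimizer.

If $p\ge C/\sqrt{\log n}$ with $C$ large, this event has probability at least $n^{-1/2}$. There are at least $cn/\log n$ disjoint lattice translates of $\mathcal H$, and the corresponding events are independent. One of them occurs with probability tending to one. □

### 6.2 Sharpness of the threshold

The following argument is a form of the van Trees inequality [9].

**Theorem 10** *Assume (A1), (A2), and $\rho>1-\beta$. There is a $c>0$ such that, for all large $N$ and every measurable estimator $Y=Y(b,\mathcal C)$, some $\bar x\in[0,1]^n$ satisfies $\mathbb E\,\mathcal E_p(Y,A\bar x)\ge c$ for all $0<p\le2$.*

*Proof* Clipping $Y$ to $[0,1]^n$ does not increase the error. It then suffices to bound $\mathbb E\|Y-A\bar x\|_2^2/n$ from below.

Choose $a_0>0$ and $\beta_0>1-\rho$ such that the open set $\{|\hat a|>a_0\}$ has normalized area greater than $\beta_0$. Let $V$ be the space of real images with frequencies in this set. For large $N$, $\dim V\ge\beta_0n$. Put $\tilde x=(A|_V)^{-1}P_VY$, where $P_V$ is the orthogonal projector onto $V$. Then
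$$
\|Y-A\bar x\|_2\ge a_0\|\tilde x-P_V\bar x\|_2.
$$

Draw $\bar x$ from the density $\omega(x)=\prod_j2\sin^2(\pi x_j)$ on $[0,1]^n$. Its Fisher information matrix is $4\pi^2I$. Condition on $\mathcal C$ and on the replacement values, and let
$$
V_{\mathcal C}:=\{v\in V:(Av)|_{\mathcal C}=0\},\qquad\dim V_{\mathcal C}\ge\beta_0n-|\mathcal C|.
$$
For a unit vector $v\in V_{\mathcal C}$, the data do not change when $\bar x$ moves in the direction $v$. Integration by parts in this direction gives
$$
\mathbb E\big[\langle v,\bar x-\tilde x\rangle\,\partial_v\log\omega(\bar x)\big]=-1.
$$
By the Cauchy–Schwarz inequality, $\mathbb E\langle v,\bar x-\tilde x\rangle^2\ge1/(4\pi^2)$. Summing over an orthonormal basis of $V_{\mathcal C}$ and removing the conditioning, we obtain
$$
\frac1n\,\mathbb E\|Y-A\bar x\|_2^2\ge\frac{a_0^2(\beta_0-1+\rho)}{4\pi^2}>0.
$$
Some realization of $\bar x$ has at least this expected error. □

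## 7 Conclusions

For band-limited blur and uniformly distributed impulse noise, the ℓ_p–ℓ_q model reaches the limiting noise density $1-\beta$ as $p\to0$, provided that $\varepsilon^p$ and $p\mu/q$ tend to zero. Below this density, for small $p$, $\varepsilon=0$, sufficiently small $\mu$, and large $N$ a power of two, its worst-case error is $\exp(-\Theta(1/p^2))$. Exact recovery of the blurred image by the fidelity term sets in when $p$ is of order $1/\sqrt{\log n}$.

The results are asymptotic. The zero–one law in Lemma 1 gives no numerical values for $p_0$ and $c$, and Algorithm 1 is a complexity result, not a practical replacement for MM-GKS. Errors in the clean pixels enter through their $p$th powers, so the bounds are useful only when these errors are exponentially small in $1/p$.

We have not shown that MM-GKS, started at $b$, reaches a global minimizer. Also, Step 2 of Proposition 4 uses the density of the replacement values. The threshold for salt-and-pepper noise, which is used in the experiments of [11], is not determined here.
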